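# A Short Proof of Consistency for Learning Hidden Markov Models from Non-Consecutive Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

How much theory does it take to show that lagged moment matching recovers the transition matrix of a *hidden Markov model* (HMM)? Mattila et al. (2020) proved their estimator strongly consistent by combining a law of large numbers for HMMs with the theory of convergence in minimization. We give a short, self-contained proof that needs neither. The empirical moments are compared with the visit frequencies of the hidden path, so the stationary distribution never enters and one variance computation supplies all the probability. Each optimization problem is then settled by evaluating its cost at one feasible point. The proof covers every number of lags, every initial distribution and every choice of minimizers. It also permits weaker assumptions and gives a finite-sample bound.

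## 1. Introduction

A *hidden Markov model* (HMM) describes a Markov chain that is seen only through noisy measurements. Methods of moments learn such a model by counting short patterns in the data and fitting the parameters to the counts. Mattila et al. (2020) proposed counting the pairs $(y_k,y_{k+\tau})$ for all lags up to a chosen $\bar\tau$. Their estimator solves a sequence of quadratic programs, each built from the solutions of earlier ones. Their main result, Theorem 1, states that the final output converges to the true transition matrix with probability one.

Their argument has two parts. A law of large numbers (Cappé et al., 2005) shows that the empirical moments converge to their stationary values. Variational analysis (Rockafellar & Wets, 1998) then carries this convergence through the successive minimizations.

Both parts establish more than the theorem needs. The transition matrix can be recovered from the moments under *any* positive weighting of the hidden states. We may therefore use the weights realized by the sample path, without asking whether they converge. Moreover, each program has a feasible point whose residual tends to zero, and *a minimizer fits at least as well as that point*.

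### 1.1. Main Results and Outline

The contributions are:

- a proof of Theorem 1 of Mattila et al. (2020), for their unmodified algorithm, that uses no ergodic theorem, mixing estimate, convexity argument or theorem on convergence of minimizers;
- as a by-product, consistency whenever the chain is irreducible and the known observation matrix has full row rank;
- as a second by-product, a bound of order $1/N$ on the visit-weighted mean-square error, uniform over all transition matrices.

Section 2 states the model and the estimator. Section 3 treats the empirical moments, and Section 4.1 completes the proof. The by-products follow in Sections 4.2 and 4.3, and the main proof does not depend on them. Section 5 discusses earlier work and the origins of the ideas used.

## 2. Preliminaries

This section fixes the notation and recalls the result to be proved.

### 2.1. Notation

Vectors are columns, $[\cdot]_{ij}$ is a matrix entry, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\mathrm I\{\cdot\}$ is an indicator. We write $\Delta$ for the set of probability vectors in $\mathbb R^X$ and $\mathcal S$ for the set of row-stochastic $X\times X$ matrices.

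Dependence on the sample size $N$ is usually suppressed. For two sequences of matrices or vectors indexed by $N$,

$$U\approx V\quad\text{means}\quad \|U-V\|_{\rm F}\to0\ \text{ as }N\to\infty .$$

This is an equivalence relation. It is preserved when both sides are multiplied by the same bounded factor, which may depend on $N$.

### 2.2. Hidden Markov Models

The hidden chain $x_0,x_1,\dots$ takes values in $\{1,\dots,X\}$ and has an arbitrary initial distribution. The observations $y_1,y_2,\dots$ take values in $\{1,\dots,Y\}$. Given the chain, they are independent and the law of $y_k$ depends only on $x_k$. The transition and observation matrices are

$$[P]_{ij}=\Pr[x_{k+1}=j\mid x_k=i],\qquad [B]_{ij}=\Pr[y_k=j\mid x_k=i].$$

Let $\mathcal F_k=\sigma(x_0,\dots,x_k,y_1,\dots,y_{k-1})$ be the history just before $y_k$ is emitted. Given $\mathcal F_k$, the process from time $k$ onward is the same HMM started at $x_k$.

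### 2.3. Problem Formulation

Fix $\bar\tau\ge1$ and let $N>\bar\tau$. The algorithm of Mattila et al. (2020, Section 4.2) first forms

$$[\hat M_2(\tau)]_{ij}=\frac1{N-\tau}\sum_{k=1}^{N-\tau}\mathrm I\{y_k=i,\ y_{k+\tau}=j\},\qquad \tau=0,\dots,\bar\tau. \tag{1}$$

It then computes

$$\hat\pi\in\arg\min_{q\in\Delta}\|\hat M_2(0)-\operatorname{diag}(B^Tq)\|_{\rm F}^2,\qquad \hat A(0)=\operatorname{diag}(\hat\pi), \tag{2}$$

and, for $\tau=1,\dots,\bar\tau$ in turn,

$$\hat P(\tau)\in\arg\min_{Q\in\mathcal S}\|\hat M_2(\tau)-B^T\hat A(\tau-1)QB\|_{\rm F}^2,\qquad \hat A(\tau)=\hat A(\tau-1)\hat P(\tau). \tag{3}$$

Its output is

$$\hat P\in\arg\min_{Q\in\mathcal S}\ \sum_{\tau=1}^{\bar\tau}\|\hat A(\tau-1)Q-\hat A(\tau)\|_{\rm F}^2. \tag{4}$$

These are their equations (13) and (17)–(21), with the last cost written block by block. Minimizers exist because the costs are continuous and the feasible sets compact. Ties may be broken arbitrarily.

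The problem is to show that $\hat P\to P$ with probability one under their three hypotheses.

**Assumption 1.** Every entry of $P$ and of $B$ is positive.

**Assumption 2.** Both $P$ and $B$ have rank $X$.

**Assumption 3.** The algorithm is supplied with the true $B$.

A matrix $B$ of rank $X$ has a right inverse $B^+$, with $BB^+=I$. It can therefore be *cancelled*:

$$B^Tu\approx B^Tv\ \Rightarrow\ u\approx v,\qquad\quad B^TUB\approx B^TVB\ \Rightarrow\ U\approx V. \tag{5}$$

## 3. Moments in HMMs

In this section we relate the empirical moments to the hidden path. No assumption on $P$ or $B$ is needed.

### 3.1. Frequencies and Conditional Probabilities

**Lemma 1.** *Fix an integer $m\ge1$ and events $E_k\in\mathcal F_{k+m}$ for $k\ge1$. Set*

$$S_N=\sum_{k=1}^N\big(\mathrm I\{E_k\}-\Pr[E_k\mid\mathcal F_k]\big).$$

*Then $\mathbb E[S_N^2]\le2mN$, and $S_N/N\to0$ with probability one.*

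*Proof.* Call the $k$th summand $\xi_k$, so that $|\xi_k|\le1$. If $l\ge k+m$, then $\xi_k$ is $\mathcal F_l$-measurable and $\mathbb E[\xi_l\mid\mathcal F_l]=0$, so $\mathbb E[\xi_k\xi_l]=0$. At most $2mN$ terms remain in the expansion of $\mathbb E[S_N^2]$, which proves the bound.

It follows that $\mathbb E\sum_{r\ge1}(S_{r^2}/r^2)^2\le\sum_{r\ge1}2m/r^2<\infty$. With probability one the series is therefore finite, and $S_{r^2}/r^2\to0$. For $r^2\le N<(r+1)^2$ we have $|S_N|/N\le(|S_{r^2}|+2r)/r^2$, which then also tends to zero. ∎

### 3.2. Second-Order Moments

Define the *visit frequencies* of the hidden path by

$$[\nu]_i=\frac1N\sum_{k=1}^N\mathrm I\{x_k=i\},\qquad D=\operatorname{diag}(\nu).$$

The vector $\nu\in\Delta$ is random and unobserved, and is used only in the analysis.

**Lemma 2.** *With probability one,*

$$\hat M_2(0)\approx\operatorname{diag}(B^T\nu),\qquad \hat M_2(\tau)\approx B^TDP^\tau B\quad(\tau=1,\dots,\bar\tau), \tag{6}$$

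*and*

$$\liminf_{N\to\infty}\,[\nu]_i\ \ge\ \min_s\,[P]_{si}\qquad(i=1,\dots,X). \tag{7}$$

*Proof.* Take $E_k=\{y_k=i,\ y_{k+\tau}=j\}\in\mathcal F_{k+\tau+1}$. By the definition of the model,

$$\Pr[E_k\mid\mathcal F_k]=\begin{cases}[B]_{x_k i}\,\mathrm I\{i=j\},&\tau=0,\\ [B]_{x_k i}\,[P^\tau B]_{x_k j},&\tau\ge1.\end{cases}$$

The average of these probabilities over $k=1,\dots,N$ is exactly the $(i,j)$ entry of the corresponding right-hand side in (6). The average of the indicators $\mathrm I\{E_k\}$ differs from $[\hat M_2(\tau)]_{ij}$ by at most $\tau/N$. Lemma 1, applied to the finitely many triples $(i,j,\tau)$, gives (6).

Next take $E_k=\{x_{k+1}=i\}\in\mathcal F_{k+1}$. Its conditional probability is $[P]_{x_k i}\ge\min_s[P]_{si}$, and the average of the indicators differs from $[\nu]_i$ by at most $1/N$. Lemma 1 gives (7). ∎

## 4. Analysis of the Second-Order Algorithm

We now follow (6) through the three stages of the algorithm.

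### 4.1. Consistency

**Theorem 1** (Mattila et al., 2020). *Under Assumptions 1–3, the estimate (1)–(4) satisfies $\hat P\to P$ with probability one as $N\to\infty$. This holds for every $\bar\tau\ge1$, every initial distribution and every choice of minimizers.*

*Proof.* Fix a sample path on which (6) and (7) hold. Each step uses the same fact: if a nonnegative cost tends to zero at some feasible point, which may depend on $N$, then it tends to zero at the minimizer.

**Step 1: $\hat A(0)\approx D$.** By (6), the cost in (2) tends to zero at $q=\nu$, and hence at $q=\hat\pi$. Thus

$$\operatorname{diag}(B^T\hat\pi)\approx\hat M_2(0)\approx\operatorname{diag}(B^T\nu),$$

and (5) gives $\hat\pi\approx\nu$.

**Step 2: $\hat A(\tau)\approx DP^\tau$ for $\tau=1,\dots,\bar\tau$.** Suppose inductively that $\hat A(\tau-1)\approx DP^{\tau-1}$. By (6), the cost in (3) tends to zero at $Q=P$, and hence at $Q=\hat P(\tau)$. Thus

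$$B^T\hat A(\tau)B\approx\hat M_2(\tau)\approx B^TDP^\tau B,$$

and (5) gives the claim.

**Step 3: $\hat P\approx P$.** By Steps 1 and 2, the cost in (4) tends to zero at $Q=P$, and hence at $Q=\hat P$. In particular, so does its first term. Since $\hat P$ is stochastic, it is bounded, and therefore

$$D\hat P\approx\hat A(0)\hat P\approx\hat A(1)\approx DP. \tag{8}$$

By (7) and the positivity of $P$, the inverse $D^{-1}$ exists and is bounded for all large $N$. Multiplying (8) by it gives $\hat P\approx P$. ∎

The proof tracks only the fitted matrices $\hat A(\tau)$. It never needs the intermediate minimizers $\hat P(\tau)$ to be unique or to converge.

### 4.2. Role of the Assumptions

Neither the rank of $P$ nor the positivity of $B$ was used. The positivity of $P$ served only to bound $D^{-1}$, and irreducibility is enough for that.

**Corollary 1.** *Theorem 1 remains true if Assumptions 1 and 2 are replaced by the conditions that $P$ is irreducible and $B$ has rank $X$.*

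*Proof.* The derivation of (8) is unchanged. Fix a state $i$, and let $E_k\in\mathcal F_{k+X}$ be the event that $i$ occurs among $x_{k+1},\dots,x_{k+X}$. From every state there is a path of positive probability to $i$ with length between $1$ and $X$. Hence $\Pr[E_k\mid\mathcal F_k]\ge c$ for a constant $c>0$.

Each visit to $i$ accounts for at most $X$ of these events, so $\sum_{k=1}^N\mathrm I\{E_k\}\le X(N[\nu]_i+X)$. Lemma 1 gives $\liminf_N[\nu]_i\ge c/X$ with probability one. Thus $D^{-1}$ is again bounded for large $N$. ∎

In particular, the chain may be periodic and $P$ may be singular.

### 4.3. Finite-Sample Error

Keeping the constants in the same three steps bounds the error in each row of $\hat P$, weighted by how often that state was visited.

**Proposition 1.** *Let $B$ be known and of rank $X$. There is a constant $C$, depending only on $B$ and $\bar\tau$, such that*

$$\mathbb E\,\|D(\hat P-P)\|_{\rm F}^2\le C/N$$

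*for every $P\in\mathcal S$, every initial distribution, every $N>\bar\tau$ and every measurable choice of minimizers.*

*Proof.* Let $\varepsilon$ be the largest Frobenius distance between the two sides of a relation in (6), over $\tau=0,\dots,\bar\tau$. By the proof of Lemma 2, each entry of the lag-$\tau$ difference has absolute value at most $(|S_N|+\tau)/N$, where $S_N$ is as in Lemma 1 with $m=\tau+1$. Its mean square is therefore at most $4(\tau+1)/N+2\tau^2/N^2\le6(\tau+1)/N$. Summing over entries and lags gives

$$\mathbb E[\varepsilon^2]\le6Y^2(\bar\tau+1)^2/N. \tag{9}$$

Put $\delta_\tau=\|\hat A(\tau)-DP^\tau\|_{\rm F}$, $\beta=\|B\|_{\rm F}$ and $\gamma=\|B^+\|_{\rm F}$. Every $Q\in\mathcal S$ has $\|Q\|_{\rm F}\le\sqrt X$. At the feasible points used in Steps 1–3, the square roots of the costs (2), (3) and (4) are thus at most

$$\varepsilon,\qquad \varepsilon+\beta^2\sqrt X\,\delta_{\tau-1},\qquad \rho:=\sum_{\tau=1}^{\bar\tau}\big(\sqrt X\,\delta_{\tau-1}+\delta_\tau\big),$$

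respectively. The same bounds hold at the minimizers. The triangle inequality and cancellation of $B$ give

$$\delta_0\le2\gamma\varepsilon,\qquad \delta_\tau\le\gamma^2\big(2\varepsilon+\beta^2\sqrt X\,\delta_{\tau-1}\big),\qquad \|D(\hat P-P)\|_{\rm F}\le\sqrt X\,\delta_0+\rho+\delta_1 .$$

Hence $\|D(\hat P-P)\|_{\rm F}\le C'\varepsilon$, where $C'$ depends only on $\bar\tau$ and on $B$, which determines $X$ and $Y$. Squaring and using (9) completes the proof. ∎

The constant involves no mixing time. It does grow exponentially with $\bar\tau$, so the bound does not explain the gain in accuracy from additional lags that Mattila et al. (2020) observed numerically.

## 5. Related Work

The estimator and Theorem 1 are due to Mattila et al. (2020). So is the order of the argument: first the moments, then the matrices $\hat A(\tau)$, then $\hat P$. Their full proof is in Mattila (2020, pp. 81–104), which we have not consulted. Our comparison rests on the outline in Section 4.3.2 of their paper. Of the two external results named there, the law of large numbers is replaced here by Lemma 1, and convergence in minimization by comparison with one feasible point. Chen et al. (2022) carry the algorithm over to manifold-valued observations and refer to the original for consistency.

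The closest other proofs concern consecutive pairs. Kontorovich et al. (2013) use concentration for geometrically ergodic chains, together with continuity of the solution of a quadratic program in its coefficients. Their consistency theorem already requires neither positivity nor invertibility of $P$. Mattila et al. (2017) construct an enlarged Markov chain, check that it is irreducible and aperiodic, and apply the strong law to it. They then prove strict convexity by a Kronecker-product rank computation, pass from pointwise to uniform convergence of the costs, and invoke a theorem on convergence of minimizers. The present proof needs none of these steps and handles all lags.

Finite-sample guarantees with a known observation matrix are available for other estimators. Besides Kontorovich et al. (2013), see Russo et al. (2025) for controlled models. The preprint arXiv:2612.32583 (2026, Section 9.7) treats positive transition matrices with an arbitrary initial law, needs no inverse of $P$, and points to martingale concentration as an established tool. To our knowledge, these works do not analyze the nested programs (2)–(4).

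The individual devices used here are classical. Comparing a minimizer with the true parameter is the standard argument for minimum-distance estimators (Wolfowitz, 1957), and underlies the "basic inequality" of least squares (van de Geer, 2000). Passing through the subsequence of squares in Lemma 1 is Rajchman's proof of the strong law (see Chung, 2001, Section 5.1). Centering transition counts by means of realized visit counts is standard for fully observed chains (Anderson & Goodman, 1957; Billingsley, 1961). Our contribution is to combine them for this estimator. They fit together because the unobserved vector $\nu$ is itself feasible in (2), and so can take the place of the stationary distribution at every stage.

## 6. Conclusion

Strong consistency of the lagged second-order estimator follows from one variance bound and three comparisons with a feasible point. The rank of $B$ allows the sensor to be cancelled, and the hidden chain only has to visit each state a positive fraction of the time. A natural next step is an error bound sharp enough in $\bar\tau$ to show when additional lags improve the estimate.
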